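# A Local Odd Theorem and Its Converses

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C$ be a convex polytope of dimension $n\ge2$. Let $f:C\to C$ be continuous and affine on each piece of a subdivision, with every fixed point interior to a piece. Eaves proved that the number of fixed points is odd. We show that they can be paired off in two ways, along paths with no wall in common, and that a region bounded by $b$ walls has total index less than $b/2$ in absolute value.

For triangulations we prove converses. Inequalities of this kind describe the possible indices exactly when $n=2$, and up to bounded subdivision for every $n$. The numbers of fixed points possible on a given triangulation are all the odd numbers up to a maximum. Deciding whether a given number is possible is NP-complete for $n=2$, and complete for the existential theory of the reals for each fixed $n\ge3$.

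## 1. Introduction

We strengthen the odd theorem of Eaves [5] by replacing its parity argument with an argument about flows.

Throughout, $C\subset\mathbb R^n$ is a convex polytope with interior, $n\ge2$, and $T$ is a finite polyhedral complex with union $C$. Its $n$-cells are *pieces* and its $(n-1)$-cells are *walls*. A wall is *inner* if it lies in two pieces. The map $f:C\to C$ is continuous and affine on each piece. As in [5], $(C,T,f)$ is *nondegenerate* if no fixed point lies on a wall.

In that case a piece $S$ holds at most one fixed point. Its *index* $\varepsilon_f(S)$ is the sign of the determinant of the linear part of $x-f(x)$ on $S$. We put $\varepsilon_f(S)=0$ if $S$ holds no fixed point. For a set $X$ of pieces, $\varepsilon_f(X)$ is the sum of the indices, $b(X)$ counts the walls lying in exactly one piece of $X$, and $\delta(X)$ counts the inner ones among these.

Form a graph whose nodes are the pieces and the exterior of $C$, and whose edges are the walls. A *pairing* is a family of edge-disjoint paths joining the pieces of index $+1$, one to one, to the pieces of index $-1$ and the exterior. The existence of one pairing already gives the odd theorem.

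**Theorem 1.** If $(C,T,f)$ is nondegenerate, there are two pairings with no wall in common. Moreover, every nonempty set $X$ of pieces satisfies
$$2\,|\varepsilon_f(X)|<b(X).\tag{1}$$

For example, suppose a plane triangulation contains three large triangles surrounding a common vertex, each subdivided with no new vertices on its sides. No nondegenerate map has exactly one fixed point in each of the three. Two of these points would have the same index, and their two large triangles together are bounded by four walls.

The remaining theorems concern triangulations. A *pattern* is a function $\varepsilon$ from the pieces to $\{0,\pm1\}$ with total $1$.

For $n=2$, say that a boundary edge belongs to $X$ if its triangle does. Let $a(X)$ count the vertices at which a counterclockwise tour of $\partial C$ passes from an edge of $X$ to an edge not of $X$. Let $\kappa(X)$ be the sum of the exterior angles of $C$ at the vertices whose two boundary edges both belong to $X$.

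**Theorem 2.** Let $T$ triangulate a convex polygon $C$. A pattern $\varepsilon$ equals $\varepsilon_f$ for some nondegenerate $(C,T,f)$ if and only if every nonempty proper set $X$ of triangles satisfies
$$2\,\varepsilon(X)<\delta(X)+a(X)+\kappa(X)/\pi.\tag{2}$$
If $C$ is a triangle whose sides are edges of $T$, then the inequalities (1) are themselves necessary and sufficient.

Write $T^{(r)}$ for the $r$-th barycentric subdivision. We say $\varepsilon$ is *realized on* $T^{(r)}$ if some nondegenerate $(C,T^{(r)},f)$ has exactly $|\varepsilon(S)|$ fixed points, of index $\varepsilon(S)$, in each piece $S$ of $T$.

**Theorem 3.** For integers $n\ge2$ and $K\ge1$ there is an $r=r(n,K)$ with the following property. For every triangulation $T$ of a convex $n$-polytope, every pattern satisfying
$$\varepsilon(X)\le K\,\delta(X)\quad\text{for all proper sets }X\text{ of pieces}\tag{3}$$
is realized on $T^{(r)}$. Conversely, for any $r$, a pattern realized on $T^{(r)}$ satisfies (3) with $K=n\,(n!)^r$. Every set of an odd number of pieces is the support of a pattern realized on $T^{(r(n,2))}$.

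Let $\exists\mathbb R$ be the class of problems reducible in polynomial time to the existential theory of the reals.

**Theorem 4.** For a triangulation $T$, the numbers of fixed points of the nondegenerate $(C,T,f)$ are exactly $1,3,5,\dots,M(T)$, for some odd $M(T)$. Deciding from a rational $T$ and an integer $k$ whether $k$ occurs is NP-complete for $n=2$ and $\exists\mathbb R$-complete for each fixed $n\ge3$. The same holds for deciding whether a given set of pieces can be the support of $\varepsilon_f$.

For $n\ge3$ we give no exact criterion on $T$ itself. By Theorem 4, none can be verifiable in polynomial time unless $\mathrm{NP}=\exists\mathbb R$.

That the indices total $1$ is due to Hopf [10]. Oriented pivoting, as in Shapley [19] and Eaves and Scarf [6], supplies one pairing. When no triangulation is prescribed, the total is the only restriction; see O'Neill [17], and [7], [8] for versions concerning games and piecewise linear approximations. Our point of departure is to hold $T$ fixed.

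The closest work in that setting is by Ickstadt, Theobald and von Stengel, for bimatrix games. They bound the number of equilibria using the rule that adjacent equilibria have opposite indices [11]. They also determine when all vertices of a three-dimensional best-response polytope can be equilibria [12]. Inequality (1) constrains fixed points which are far apart, and Theorem 2 treats every pattern.

Several ideas are borrowed. The fact that an affine simplex missing the origin covers less than a hemisphere underlies the Milnor–Sullivan bound on Euler numbers [20]. Turning angles on edges are used to design vector fields in [3]. Linear isoperimetric inequalities are tied to bounded flows in [2], and a uniform fixed point theory for noncompact manifolds is developed in [14].

## 2. Flow Principle

We use two standard facts about a finite directed graph [18, Chapters 10 and 11].

**(A)** Suppose a flow takes the values $0,\pm1$ and has net outflow $0$ or $\pm1$ at each node. Then its support contains edge-disjoint paths joining the sources, one to one, to the sinks.

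**(B)** (Gale, Hoffman.) Let each arc have bounds $l_e\le u_e$, and let the prescribed net outflows $d$ total zero. A flow within the bounds exists if and only if every set $X$ of nodes satisfies
$$d(X)\le\sum_{e\text{ leaving }X}u_e-\sum_{e\text{ entering }X}l_e .$$
If the data are integers, the flow can be taken integral.

Suppose also that the underlying graph is connected and every $l_e<u_e$. Then a flow strictly within the bounds exists if and only if the inequality is strict for every nonempty proper $X$. For sufficiency, shrink each interval slightly and apply (B).

## 3. The Local Theorem and Proof

Put $g(x)=x-f(x)$, and call $g(v)$ the *label* of a vertex $v$. Suppose $g$ has no zero on the boundary of a piece $S$. If it has a zero inside, its linear part is invertible, since a line of zeros would reach the boundary. In either case $\varepsilon_f(S)$ is the degree of $g/|g|$ on $\partial S$. It is therefore unchanged by any deformation of $g$ which creates no zero on $\partial S$.

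The total of the indices is the degree on $\partial C$. This is $1$, by the homotopy $(1-t)f+tc$ with $c$ interior to $C$.

*Proof of Theorem 1.* Call a unit vector $u$ *generic* if it lies in no proper subspace of the form $\operatorname{span}g(\tau)$, where $\tau$ is a cell of dimension at most $n-1$. Generic vectors are dense, and $-u$ is generic whenever $u$ is.

Suppose the ray through a generic $u$ meets $g(w)$ for a wall $w$. Then $g$ maps $w$ injectively into a hyperplane missing $0$. The ray crosses $g(w)$ once, transversally, and in its relative interior.

For a piece $S\supset w$, let $\varphi_u(S,w)$ be the sign of this crossing, with $w$ oriented as part of $\partial S$. Put $\varphi_u(S,w)=0$ if the ray misses $g(w)$. The two pieces on an inner wall orient it oppositely, so $\varphi_u$ is a flow. Computing degrees at the regular value $u$ shows that the net outflow at $S$ is $\varepsilon_f(S)$. The net outflow at the exterior is then $-1$. By (A), the support of $\varphi_u$ contains a pairing.

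The set $g(w)$ is convex and misses $0$, so it cannot meet two opposite rays. Thus $\varphi_u$ and $\varphi_{-u}$ have disjoint supports, and we have the two pairings.

Each of the two flows uses at least $|\varepsilon_f(X)|$ of the $b(X)$ walls bounding $X$. Fix one such wall $w_0$, and a linear functional $h$ which is positive on $g(w_0)$. Since $n\ge2$, we may take $u$ so near $\ker h$ that neither ray meets the compact set $g(w_0)$. Then $2|\varepsilon_f(X)|\le b(X)-1$. ∎

The same flow gives the following known rule (compare [11, Lemma 5]).

**Lemma 1.** Let $T$ be a triangulation, let $(C,T,f)$ be nondegenerate, and let $S$ hold a fixed point. Then $\varepsilon_f(S)$ is determined by the labels on any one wall of $S$. Two pieces which share a wall and both hold fixed points have opposite indices.

*Proof.* The cones over the images of the walls of $S$ tile $\mathbb R^n$. For generic $u$ in the cone over $g(w)$, we therefore have $\varepsilon_f(S)=\varphi_u(S,w)$. ∎

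## 4. The Planar Converse and Algorithm

*Proof of Theorem 2.* List the boundary vertices $v_i$ counterclockwise. Let the edge $e_i=v_iv_{i+1}$ have direction $\alpha_i$, and let $\kappa_i\in[0,\pi)$ be the exterior angle at $v_i$. A vector at $v_i$ points into the interior of $C$ exactly when its argument is $\alpha_i+\beta_i$ with
$$0<\beta_i<\pi-\kappa_i.\tag{4}$$

Let $f$ be nondegenerate with pattern $\varepsilon$. After a small perturbation, $f$ maps into the interior of $C$, and the vectors $f(v_i)-v_i$ define numbers $\beta_i$ satisfying (4). Along a directed edge $e$ the field $f(x)-x$ turns through an angle $\varphi(e)$, and
$$|\varphi(e)|<\pi,\qquad \varphi(e_i)=\kappa_{i+1}+\beta_{i+1}-\beta_i,\qquad \sum_{e\subset\partial S}\varphi(e)=2\pi\varepsilon(S).\tag{5}$$
The middle equation holds because both end vectors point into the open half-plane to the left of $e_i$. In the last equation $\partial S$ runs counterclockwise.

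Conversely, suppose (4) and (5) have a solution, with $\varphi$ changing sign when an edge is reversed. Since $C$ is simply connected, there are angles $\theta(v)$, taken modulo $2\pi$, whose differences along edges are the $\varphi(e)$. Normalize them so that $\theta(v_0)=\alpha_0+\beta_0$. Then $\theta(v_i)=\alpha_i+\beta_i$ for all $i$.

Put $f(v)=v+t(\cos\theta(v),\sin\theta(v))$ at the vertices. For small $t>0$ this defines a map of $C$ into itself. No edge has opposite vectors at its ends, so $f$ is nondegenerate. Its winding numbers show that its pattern is $\varepsilon$.

Now (4) and (5) form a flow problem on the triangles:

- Across each inner edge there is an arc carrying $\varphi(e)\in(-\pi,\pi)$.
- From the triangle on $e_{i-1}$ to the triangle on $e_i$ there is an arc, possibly a loop, carrying $\beta_i\in(0,\pi-\kappa_i)$.
- The net outflow at $S$ is $2\pi\varepsilon(S)-\sum_{e_{i-1}\subset S}\kappa_i$.

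The bound $|\varphi(e_i)|<\pi$ follows from (4), and the outflows total zero. By the strict form of (B), a solution exists exactly when every nonempty proper $X$ satisfies
$$2\pi\varepsilon(X)-\sum_{e_{i-1}\in X}\kappa_i<\pi\delta(X)+\sum_{e_{i-1}\in X,\ e_i\notin X}(\pi-\kappa_i).$$
This is (2).

Finally, suppose there are only three boundary edges. If $X$ has at most two of them, then by integrality (2) says $2\varepsilon(X)<b(X)$. If $X$ has all three, (2) says $-2\varepsilon(Y)<b(Y)$ for the complement $Y$. So (1) implies (2). ∎

For rational $T$, condition (2) can be tested in polynomial time. The angle $\kappa(X)$ is the argument of a product of complex rationals, at most one for each boundary vertex. Hence the slack in (2) is either zero or at least $2^{-p}$ in absolute value, where $p$ is polynomial in the input size.

Up to the factor $\pi$, the slack is a cut capacity minus a sum of node weights. We round the angles to polynomially many digits and compute a minimum cut for each ordered pair of triangles, one forced into $X$ and one out. This decides whether the least slack is positive.

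## 5. Perturbation and the Numbers That Occur

From now on $T$ is a triangulation, so $f$ is determined by the labels.

**Lemma 2.** Let $f^0$ and $f^1$ be nondegenerate on $T$. One can pass from $\varepsilon_{f^0}$ to $\varepsilon_{f^1}$, through patterns of nondegenerate maps, by steps which each transfer one unit of index across one inner wall. No wall is used more than $n$ times.

*Proof.* Perturb both maps, without changing their patterns, so that their values at the vertices are interior to $C$. Arrange also that the coordinates of these values are algebraically independent over the field generated by the coordinates of the vertices. Move the values one vertex at a time, along the segment from $f^0(v)$ to $f^1(v)$. No fixed point ever appears on $\partial C$.

While $v$ is moving, any $n$ of the other labels are linearly independent. So a zero on a cell $\tau$ of dimension less than $n$ requires that $v\in\tau$, and that $g(v)$ lie in the span of the other labels of $\tau$.

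By genericity, the segment traced by $g(v)$ misses these spans when $\dim\tau\le n-2$. Distinct walls through $v$ give distinct hyperplanes. The segment meets each at most once, and meets different ones at different times.

At such a time only the two pieces on one wall can change index, and the total is preserved. Neither index can jump between $+1$ and $-1$, by Lemma 1 applied to the wall opposite $v$. Thus at most one unit is transferred. Each wall is involved at most once for each of its $n$ vertices. ∎

Take $f^1$ to be constant, with value interior to a piece. Each step changes the number of fixed points by at most two, and this number stays odd. So every odd number below one that occurs also occurs. This proves the first assertion of Theorem 4.

Choosing the constant in a piece outside a proper set $X$, we also obtain
$$|\varepsilon_f(X)|\le n\,\delta(X).\tag{6}$$

## 6. Subdivision and the General Converse

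*Proof of Theorem 3.* Each wall of $T$ is cut into $(n!)^r$ walls of $T^{(r)}$. So (6), applied to $T^{(r)}$, gives the necessity of (3) with $K=n(n!)^r$.

Now assume (3). We construct $g$ from a list of models which depends only on $n$ and $K$.

Let $o$ be an extreme point of $C$, let $h$ be a linear functional minimized on $C$ only at $o$, and let $S_0$ be a piece containing $o$. Let $\varepsilon'$ be $\varepsilon$ with its value at $S_0$ lowered by $1$. By (B), there is an integral flow $\varphi$ on the inner walls with $|\varphi|\le K$ and net outflow $\varepsilon'$.

For an inner wall $w$, let $Z_w$ be $w$ shrunk by the factor $1/2$ about its barycenter. For a piece $S$, let $Z_S$ be the convex hull of $S$, shrunk in the same way, and the sets $Z_w$ for its inner walls. Then $Z_S$ misses $\partial C$ and meets $\partial S$ exactly in these $Z_w$.

Choose $m\ge1$ so large that no simplex of $T^{(m)}$ which meets some $Z_S$ has a vertex on $\partial C$ or adjacent to $o$. This is a condition on the mesh in barycentric coordinates, so $m$ can be taken to depend only on $n$.

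Choose a piece $R$ of $T^{(m)}$ with $o\in R\subset S_0$, and let $e$ be the vector from $o$ to the barycenter of $R$. Define $g_0$, affine on the simplexes of $T^{(m)}$, by these labels:

- $g_0(o)=-e$;
- $g_0(v)=v-o$ if $v\ne o$ lies on $\partial C$ or is adjacent to $o$;
- $g_0(v)=e$ otherwise.

Then $g_0=e$ on every simplex which meets some $Z_S$. The functional $h$ is positive on every label except that of $o$. A simplex through $o$ contains a zero exactly when its cone at $o$ contains $e$. So $g_0$ has a single zero, interior to $R$. Its index is $+1$, because $x-tg_0(x)$ maps $C$ into itself for small $t>0$.

On each $Z_w$, replace the constant $e$ by a continuous map into $\mathbb R^n\setminus\{0\}$ which equals $e$ on the rim and has degree $\varphi(S,w)$ when $w$ is oriented as part of $\partial S$. The degree on $\partial Z_S$ becomes $\varepsilon(S)$ for $S\ne S_0$. The degree on $\partial S_0$ becomes $1+\varepsilon'(S_0)=\varepsilon(S_0)$.

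Maps from an $(n-1)$-sphere to $\mathbb R^n\setminus\{0\}$ of equal degree are homotopic [9]. We may therefore extend over each $Z_S$ with $S\ne S_0$, and over all of $S_0$, as follows. If $\varepsilon(S)=0$, the extension has no zero. Otherwise it has one zero, near which it is affine with determinant of sign $\varepsilon(S)$. We place that zero off the walls of all barycentric subdivisions. Keep $g_0$ elsewhere, and call the result $g$.

Order the vertices of $T$, so that each simplex is identified with a standard one. In the target, use the edge vectors of $S_0$ at $o$ as a basis. In these coordinates there are finitely many possibilities for $e$ and for $g_0|_{S_0}$. Fix one wall map for each $e$ and each degree between $-K$ and $K$. Then fix one extension for each boundary map that results. Continue the maps on the sets $Z_S$ by the constant $e$. We obtain finitely many continuous models on the standard simplex, and the list depends only on $n$ and $K$.

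For all large $r$, the interpolant of a model on the $r$-th subdivision agrees with the model near its zero, if it has one. By uniform continuity the interpolant has no other zero. Take one $r\ge m$ which serves for the whole list, and let $g_r$ interpolate $g$ on $T^{(r)}$.

On a piece of $T^{(r)}$ which lies in $S_0$ or meets some $Z_S$, the map $g_r$ is the interpolant of a model. On every other piece it equals $g_0$ and has no zero. Also $g_r=g_0$ on $\partial C$. Hence $f(x)=x-tg_r(x)$ maps $C$ into itself for small $t>0$, and it realizes $\varepsilon$.

Finally, let $F$ be a set of an odd number of pieces. Give one of them the sign $+$. Pair the others by paths through inner walls, of least total length. These paths are edge-disjoint, since two paths sharing an edge could be replaced by shorter ones. Give the two ends of each path opposite signs. Then $\varepsilon(X)\le1+\delta(X)\le2\delta(X)$ for every nonempty proper $X$. ∎

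## 7. Complexity

It remains to prove the complexity assertions of Theorem 4. A labeling of the vertices by vectors is *proper* if its affine extension has no zero on a wall. A piece is *complete* if it contains a zero. Both notions are unchanged when the labels are multiplied by positive numbers, or by a common invertible matrix. Thus the labels of interior vertices are unrestricted, since we may scale them down. Call a set of pieces *attainable* if it is the support of some $\varepsilon_f$.

For $n=2$ both problems are in NP: guess the pattern and apply Section 4. For every $n$ they are in $\exists\mathbb R$. The unknowns are the points $f(v)\in C$ and a $0$–$1$ variable for each piece. If the variable is $0$, some linear functional must be positive on the labels of the piece. If it is $1$, those labels must be affinely independent, with $0$ as a strictly positive convex combination.

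### Starring

To *star* a piece $S$ with vertices $v_0,\dots,v_n$ is to insert an interior vertex $z$. This replaces $S$ by pieces $S_0,\dots,S_n$, where $S_j$ has $z$ in place of $v_j$.

**Lemma 3.**

(a) Suppose the labels $g_j=g(v_j)$ span $\mathbb R^n$ and satisfy $\sum c_jg_j=0$ with $c_i>0>c_k$. Then $z$ can be labeled so that the labeling of the starred simplex is proper and exactly $S_i$ and $S_k$ are complete.

(b) For a nondegenerate map on the starred triangulation, at most two of the $S_j$ are complete. If two are, then the unstarred piece $S$ is not complete.

*Proof.* (a) Put $a_i=0$, $a_k=\eta$, and $a_j=1$ otherwise, with $\eta>0$ small. Give $z$ the label $-\sum a_jg_j$. A nonzero nonnegative dependence among the $n+2$ labels must involve $z$. If its coefficient at $z$ is $1$, its other coefficients are $a+tc$ with $0\le t\le\eta/|c_k|$. One of these vanishes only at the two ends of this interval: coefficient $i$ at one end, and coefficient $k$ at the other.

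(b) Any two of the $S_j$ share a wall. By Lemma 1, at most two are complete, and two have opposite indices. In that case the degree on $\partial S$ is zero. ∎

Let $T$ have $N$ pieces, and star every piece outside a set $F$. We claim that the new triangulation admits $2N-|F|$ fixed points if and only if $F$ is attainable on $T$.

By (b), this number forces the pieces of $F$ to be complete and the other pieces of $T$ not to be. Conversely, given a map attaining $F$, perturb it so that any $n$ labels are independent, and apply (a) to each piece outside $F$. So it suffices to prove that attainability is hard.

### The boundary

Let $U$ triangulate a rational $n$-simplex $D$. Choose a rational simplex with vertices $w_0,\dots,w_n$ which contains $D$ in its interior. Extend $U$ to it by joining each $w_j$ in turn to the boundary faces it can see. Choose a rational point $o$ on the ray from $w_0$ through $w_1$, beyond $w_1$, and add the piece $S^*$ with vertices $o,w_1,\dots,w_n$. For fixed $n$ this gives, in polynomial time, a triangulation $T$ of a simplex $C$.

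Let $F$ be a set of pieces of $U$. If $F\cup\{S^*\}$ is attainable on $T$, then $U$ has a proper labeling whose complete pieces are those of $F$.

The converse holds provided the labels on $\partial D$ lie in an open half-space. Send $o$ and all the $w_j$ to one interior point of $S^*$. The labels of the $w_j$ then lie in an open half-space. Apply an invertible linear map to the labels of $U$ to bring those on $\partial D$ into the same half-space, and scale them down. The only new zero is the one in $S^*$.

### Two gadgets

Consider a piece with vertex set $\sigma\cup\{x,y\}$, where $|\sigma|=n-1$. Each gadget subdivides it and *selects* some of the new pieces.

- The *same-side gadget* stars the piece at $z$. It selects $\sigma xz$ and $\sigma zy$.
- The *opposite-side gadget*, for a given $q\in\sigma$, stars the piece at $z$ and then stars $\sigma zy$ at $z'$. It selects $\sigma xz$, $\sigma zz'$, $\sigma z'y$ and $(\sigma\setminus q)xyz$.

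Suppose a labeling is proper and the selected pieces are complete. Then the labels of $\sigma$ span a hyperplane. Consecutive labels along $x,z,y$, or along $x,z,z',y$, lie strictly on opposite sides of it. So $g(x)$ and $g(y)$ lie on the same side in the first gadget, and on opposite sides in the second.

Conversely, let the labels of $\sigma xy$ span $\mathbb R^n$, with dependence $c$. If $c_xc_y<0$, Lemma 3(a) labels the first gadget properly, with exactly its selected pieces complete.

If $c_x,c_y>0>c_q$, the same can be done for the second gadget. First apply the lemma with the indices $y,q$. Then $g(z)$ and $g(y)$ lie strictly on the same side of the hyperplane, and the lemma applies to $\sigma zy$ with the indices $z,y$.

In both reductions below, $F$ is the set of all selected pieces.

### Dimension at least three

We reduce from the following problem. Given a matrix $A$ with entries $\pm1$, is there a real matrix of rank at most $3$ with these signs? It is $\exists\mathbb R$-hard: stretchability of simple pseudoline arrangements reduces to it [1, Lemma 2.4], and that problem is $\exists\mathbb R$-complete [16], [15]. We may assume that $A$ has at least two columns. By negating columns, we may assume that its first row is positive.

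Subdivide one edge of an $n$-simplex $D$ into a path $p_1,q_1,p_2,q_2,\dots$, with one pair for each row. Subdivide a disjoint edge into a path $x_1,x_2,\dots$, with one vertex for each column. Let $o_4,\dots,o_n$ be the remaining vertices of $D$. Triangulate $D$ as the join of the two paths and the face $o_4\cdots o_n$.

Put $\sigma_i=\{p_i,q_i,o_4,\dots,o_n\}$. In the piece $\sigma_ix_jx_{j+1}$, insert the same-side gadget if $A_{ij}=A_{i,j+1}$. Otherwise insert the opposite-side gadget with $q=q_i$. This defines $U$.

Suppose a proper labeling makes the pieces of $F$ complete. Let $h_i$ be a functional whose kernel is spanned by the labels of $\sigma_i$. After negating some of the $h_i$, the matrix with entries $h_i(g(x_j))$ has the signs of $A$. Every $h_i$ vanishes on the $n-3$ independent labels of $o_4,\dots,o_n$. So this matrix has rank at most $3$.

Conversely, suppose $A_{ij}=\operatorname{sign}h_i(\xi_j)$ for vectors $\xi_j$ and functionals $h_i$ on $\mathbb R^3$. Scale the $\xi_j$ into the plane $P=\{h_1=1\}$. Keeping $P$ fixed, perturb each $h_i$ so that its kernel meets $P$ in a line.

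Label $x_j$ by $\xi_j$. Label $p_i$ and $q_i$ by two points of the $i$-th line, so far apart that every segment $\xi_j\xi_{j+1}$ which crosses the line does so strictly between them. Regard $\mathbb R^3$ as a coordinate subspace of $\mathbb R^n$, and label $o_4,\dots,o_n$ by the remaining unit vectors.

All these labels lie in an open half-space, so no piece of the join is complete. Each piece carrying a gadget has a dependence with the required signs. Hence $F\cup\{S^*\}$ is attainable. This proves $\exists\mathbb R$-hardness.

### Dimension two

We reduce from planar 2-in-4 satisfiability, which is NP-complete [13]. Each clause has four literals, the incidence graph of variables and clauses is planar, and exactly two literals of each clause must be made true. We write truth values as $\pm1$.

*Construction.* Keep a vertex $a_x$ for each variable $x$. Replace each clause by a counterclockwise quadrilateral $c_1c_2c_3c_4$, with a *side triangle* $c_ic_{i+1}b_i$ outside each edge. Join $b_i$ to the variable of the $i$-th literal, taking the literals in their planar order.

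Connect the components, if necessary, by paths of length two through new vertices. Then triangulate every face other than the quadrilaterals and side triangles. For a face with boundary walk $u_1,\dots,u_k$, use new vertices $t_1,\dots,t_k,t$ and the triangles $u_ju_{j+1}t_j$, $t_jt_{j+1}u_{j+1}$ and $t_jt_{j+1}t$. Take one triangle of the last kind as the outer face.

*Mark* every corner of a triangle at a vertex $a_x$ or $b_i$. In the $i$-th side triangle, also mark $c_i$ if the literal is positive, and $c_{i+1}$ if it is negative. No triangle has three marked corners. If a triangle has one, insert the same-side gadget with that corner as $\sigma$. If it has two, insert the opposite-side gadget with the unmarked corner as $\sigma$.

Inside each quadrilateral, insert and select four triangles $c_ic_{i+1}z_i$. Fill the remaining octagon with $L$ concentric rings of eight vertices and a central vertex. Join corresponding vertices of consecutive rings, and add a diagonal to each resulting quadrilateral. The absolute constant $L$ is fixed below.

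By [4], this triangulation can be drawn in polynomial time with straight edges and integer vertices. This defines $U$.

*From a map to an assignment.* Suppose $F\cup\{S^*\}$ is attained, and write $[u,v]=\operatorname{sign}\det(g(u),g(v))$. We claim that a marked corner $u$ of a triangle $uvw$ satisfies $[u,v]=[u,w]\ne0$.

For the same-side gadget this is immediate. In the other gadget $[q,x]=-[q,y]$, and the complete triangles $qxz$ and $xyz$ give $[x,q]=[x,y]$. Together these give $[y,x]=[y,q]$.

It follows that $[a_x,u]$ has one value $s_x$ for all neighbors $u$ that $a_x$ had before the gadgets were inserted. If $b_i$ is joined to $a_x$, then likewise $[c_i,b_i]=[c_{i+1},b_i]=s_x$. By the extra mark in the side triangle, $[c_i,c_{i+1}]$ is the value of the $i$-th literal under the assignment $s$.

This sign is also the index of the complete triangle $c_ic_{i+1}z_i$. The quadrilateral is bounded by four walls, so by (1) these four indices have a sum of absolute value less than $2$. The sum is even, and hence zero. Thus exactly two literals are true.

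*From an assignment to a map.* Let $s$ satisfy the formula. We use unit labels with angles $\theta$. Put $\theta(a_x)=-s_x$, and put $\theta(b_i)=s_x$ when $b_i$ is joined to $a_x$.

In each clause, give the $c_i$ distinct angles in $(-\tfrac12,\tfrac12)$ so that $d_i=\theta(c_{i+1})-\theta(c_i)$ has the sign of the $i$-th literal. Use one fixed choice for each of the six possible sign sequences. Give the remaining vertices outside the gadgets and quadrilaterals new, distinct angles in the same interval.

These labels lie in an open half-plane. Every marked corner has the largest or the smallest angle in its triangle. So each gadget can be labeled with exactly its selected pieces complete.

Label $z_i$ opposite to the bisector of $g(c_i)$ and $g(c_{i+1})$. Then $c_ic_{i+1}z_i$ is complete. Along $c_i,z_i,c_{i+1}$ the label turns through $d_i-2\pi\operatorname{sign}d_i$, so around the octagon it turns through $0$. The eight angles therefore lift to real numbers $\psi_j$ whose cyclically consecutive differences are less than $\pi$ in absolute value.

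Give vertex $j$ of ring $k$ the angle $(1-k/L)\psi_j$, and give the center the angle $0$. Choose $L$ so large that, in all six cases, the angles of adjacent vertices differ by less than $\pi$. Then the labels of each triangle in the octagon lie in an open half-plane, and none of these triangles is complete.

Hence $F\cup\{S^*\}$ is attainable. This completes the proof of Theorem 4. ∎

## References

1. Bhangale, A. and S. Kopparty, "The Complexity of Computing the Minimum Rank of a Sign Pattern Matrix," arXiv:1503.04486 (2015).

2. Block, J. and S. Weinberger, "Aperiodic Tilings, Positive Scalar Curvature, and Amenability of Spaces," J. Amer. Math. Soc., 5, 907–918 (1992).

3. Crane, K., M. Desbrun and P. Schröder, "Trivial Connections on Discrete Surfaces," Computer Graphics Forum, 29, 1525–1533 (2010).

4. de Fraysseix, H., J. Pach and R. Pollack, "How to Draw a Planar Graph on a Grid," Combinatorica, 10, 41–51 (1990).

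5. Eaves, B. C., "An Odd Theorem," Technical Report 69-10, Operations Research House, Stanford University, 1969.

6. Eaves, B. C. and H. Scarf, "The Solution of Systems of Piecewise Linear Equations," Math. Oper. Res., 1, 1–27 (1976).

7. Govindan, S., R. Laraki and L. Pahl, "O'Neill's Theorem for Games," arXiv:2312.03392 (2023).

8. Govindan, S. and L. Pahl, "O'Neill's Theorem for PL-Approximations," preprint.

9. Hopf, H., "Abbildungsklassen n-dimensionaler Mannigfaltigkeiten," Math. Ann., 96, 209–224 (1927).

10. Hopf, H., "Über die algebraische Anzahl von Fixpunkten," Math. Z., 29, 493–524 (1929).

11. Ickstadt, C., T. Theobald and B. von Stengel, "A Stable-Set Bound and Maximal Numbers of Nash Equilibria in Bimatrix Games," Math. Oper. Res. (2025); arXiv:2411.12385.

12. Ickstadt, C., T. Theobald and B. von Stengel, "Equilibrium Numbers in Non-Square Bimatrix Games," arXiv:2609.24878 (2026).

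13. Kára, J., J. Kratochvíl and D. R. Wood, "On the Complexity of the Balanced Vertex Ordering Problem," Discrete Math. Theor. Comput. Sci., 9, 193–202 (2007).

14. Kato, T., D. Kishimoto and M. Tsutaya, "Uniform Lefschetz Fixed-Point Theory," arXiv:2512.10182 (2025).

15. Matoušek, J., "Intersection Graphs of Segments and $\exists\mathbb R$," arXiv:1406.2636 (2014).

16. Mnëv, N. E., "The Universality Theorems on the Classification Problem of Configuration Varieties and Convex Polytopes Varieties," Lecture Notes in Math., 1346, 527–543 (1988).

17. O'Neill, B., "Essential Sets and Fixed Points," Amer. J. Math., 75, 497–509 (1953).

18. Schrijver, A., "Combinatorial Optimization: Polyhedra and Efficiency," Springer, Berlin, 2003.

19. Shapley, L. S., "A Note on the Lemke–Howson Algorithm," Math. Programming Study, 1, 175–189 (1974).

20. Sullivan, D., "A Generalization of Milnor's Inequality Concerning Affine Foliations and Affine Manifolds," Comment. Math. Helv., 51, 183–189 (1976).
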